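# The Noise Eigenvectors of a Tapped Delay Line Are Fractal in Frequency

Claude

*Autonomous unpublished manuscript*

*Abstract*—The true covariance matrix of sinusoids in white noise determines the noise subspace, but not a basis for it. The data covariance matrix of an $N$-tap delay line selects a basis, and we determine how this basis distributes its energy over frequency. The noise is i.i.d., circular complex, with finite fourth moment. The record length tends to infinity first, and $N$ is then taken large. We prove that for every $\delta>0$ there is a $c>0$ such that, on average over the noise eigenvectors and the noise, all but a fraction $\delta$ of the energy lies in DFT bins whose individual shares are between $N^{-1+c}$ and $N^{-c}$. A typical noise eigenvector thus occupies polynomially many bins, which form a polynomially small part of the band. The same holds for the eigenvectors of a Gaussian Hermitian Toeplitz matrix, whose fractal behavior was observed numerically by Bogomolny and Giraud. The values of the fractal exponents are not determined.

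## I. INTRODUCTION

High-resolution frequency estimators use the noise eigenvectors of a covariance matrix as filters, and locate the sinusoids from the nulls of these filters. Adaptive methods for computing them were developed in [1], [2]. Mathew, Reddy, and Dasgupta [3] combined a Newton-type recursion with inflation to extract orthogonal noise eigenvectors one at a time, and evaluated it against the eigenstructure of both the true covariance matrix and the data covariance matrix $R(n)$.

Since the true noise eigenvalue is repeated, the individual noise eigenvectors of $R(n)$ are chosen by the sampling fluctuations, however long the record. What kind of filters are they? Two standard models give opposite answers. i) For independent Gaussian snapshots, they are asymptotically uniformly distributed in the noise subspace (cf. Anderson [4]), and hence spread over the whole band. ii) If the nearly Toeplitz matrix of a delay line is replaced by a circulant, each occupies a single bin. The objective of this paper is to show that both answers are wrong for a delay line, by a power of $N$.

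The question reduces to one about the eigenvectors of a random Toeplitz matrix. Much is known about the eigenvalues of such matrices. Their limiting distribution was obtained by Bryc *et al.* [5] and Hammond and Miller [6]. Sen and Virág proved that it has a bounded density [7] and found the size of the top eigenvalue [8]. Extreme singular values in the rectangular case were studied in [9], [10].

For typical eigenvectors, the available evidence is numerical and heuristic. Bogomolny [11] and Bogomolny and Giraud [12] found intermediate level statistics, and [12] reports nontrivial fractal dimensions in Fourier space. This agrees with the predictions of Levitov [13] and Mirlin *et al.* [14] for matrices whose entries decay as the reciprocal of the distance from the diagonal. Eigenvectors of intermediate size have been established rigorously in the mean-field Rosenzweig–Porter model [15]. For Toeplitz matrices, we know of no earlier proof of either of the two power-law bounds given here.

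We use several known ideas: the projection representation of [7], spectral averaging [16], Minami's use of interlacing [17], displacement rank [18] and its effect on singular values [19], and the Fokas–Its–Kitaev matrix of orthogonal polynomials [20]. The strategy of showing that a zero growth exponent forces an impossible rigidity comes from Furstenberg [21] and Kotani [22]. We apply it across frequency scales.

Section II states the results. Section III shows that the energy lies in few bins, and Section IV shows that it does not lie in too few. Sinusoids are included in Section V, and Section VI concludes the paper. Two auxiliary estimates are proved in the Appendix.

## II. FORMULATION AND MAIN RESULTS

### A. Signal Model

Let
$$x(t)=\sum_{p=1}^{P}A_pe^{i\omega_pt}+\nu(t),$$
with $P\ge0$ distinct frequencies and nonzero amplitudes. The $\nu(t)$ are i.i.d., with $E\nu=E\nu^2=0$, $E|\nu|^2=1$, and $E|\nu|^4<\infty$. Put
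$$\mathbf x(t)=[x(t),\dots,x(t-N+1)]^T,\qquad R(n)=\frac1n\sum_{t=1}^n\mathbf x(t)\mathbf x(t)^* .$$
Let $q_1(n),\dots,q_{N-P}(n)$ be orthonormal eigenvectors for the $N-P$ smallest eigenvalues of $R(n)$. For a unit vector $a\in\mathbb C^N$, define
$$\pi_j=\frac1N\Big|\sum_ka_ke^{-2\pi ijk/N}\Big|^2,\qquad 
\mathcal L_c(a)=\sum_{j=0}^{N-1}\pi_j\,\mathbf 1\{\pi_j\notin[N^{-1+c},N^{-c}]\}.$$

*Theorem 1:* For every $\delta>0$ there is a $c>0$ such that, for every $P$ and all $N\ge N_0(\delta,P)$,
$$\limsup_{n\to\infty}\ \frac1{N-P}\sum_{\alpha=1}^{N-P}E\,\mathcal L_c(q_\alpha(n))\le\delta .$$

*Theorem 2:* Let $T$ be an $N\times N$ Hermitian Toeplitz matrix whose off-diagonal entries $t_1,\dots,t_{N-1}$ are i.i.d. circular complex Gaussian. Let $a_\alpha$ be the unit eigenvectors of its compression to a fixed subspace $\mathcal V$ of codimension $P\geq 0$. For every $\delta>0$ there is a $c>0$ such that, for all $N\ge N_0(\delta,P)$,
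$$\frac1{N-P}\sum_\alpha E\,\mathcal L_c(a_\alpha)\le\delta .$$

In particular, a uniformly chosen eigenvector has $\mathcal L_c\le1/2$ with probability at least $1-2\delta$. For large $N$, its information dimension $-\sum_j\pi_j\log\pi_j/\log N$ then lies in $[c/2,\,1-c/3]$.

*Proof of Theorem 1 from Theorem 2:* Let $\mathcal V$ be the noise subspace. We have $R(n)=I+R_s+O_P(n^{-1/2})$, where $R_s\ge0$ has kernel $\mathcal V$. The sinusoids do not enter the compression of $R(n)$ to $\mathcal V$.

By the central limit theorem for finitely dependent sequences, the sample autocovariances of $\nu$ at lags $1,\dots,N-1$, multiplied by $\sqrt n$, converge to i.i.d. circular Gaussians. Hence the compression of $\sqrt n(R(n)-I)$ converges in law to that of $T$, up to a scale factor and a multiple of the identity. Eliminating $\mathcal V^\perp$ by a Schur complement adds only $O_P(n^{-1/2})$.

The limit has simple spectrum (see below), so the eigenvectors converge in law up to phase. Finally, a continuous function lies between $\mathcal L_{c/2}$ and $\mathcal L_c$. ∎

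### B. Frequency-Domain Representation

Until Section V we take $P=0$. Put $Q=4N$ and call the $Q$ multiples of $2\pi/Q$ in $(-\pi,\pi]$ *sites*. For functions on the sites, write
$$(f,g)=Q^{-1}\sum_xf(x)g(x),\qquad \langle f,g\rangle=(f,\bar g).$$
Let $\mathcal T_r$ be the span of $e^{ik\theta}$, $k=-\frac{r-1}2,\dots,\frac{r-1}2$, and let $\Pi$ be the orthogonal projection onto $\mathcal T_N$. An orthonormal basis of $\mathcal T_N$ is $\varepsilon_j(x)=e^{i((N-1)/2-j)x}$, $0\le j<N$. Define $k_\theta\in\mathcal T_N$ by $(k_\theta,f)=f(\theta)$ for $f\in\mathcal T_N$, and put $\phi_x=k_x/\sqrt Q$. Then $\sum_x\phi_x\phi_x^*=I$ on $\mathcal T_N$.

Let the $\xi_x$ be independent standard real Gaussians, with density $\gamma\le0.4$. We may take
$$T=\Pi\xi\Pi=\sum_x\xi_x\phi_x\phi_x^*. \tag{2.1}$$
Indeed, in the basis $\varepsilon_j$ this matrix is Toeplitz, with independent Gaussian entries of variance $1/Q$. Its law is invariant under all translations of $\theta$.

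Every fixed compression of $T$ has simple spectrum almost surely. Its discriminant is a polynomial in $\xi$, and it is nonzero when rapidly increasing weights are placed on a basis chosen from the projected $\phi_x$.

Let $(\lambda_\alpha,f_\alpha)$ be the eigenpairs of $T$, with $\|f_\alpha\|=1$. Choose $\alpha$ uniformly, and then a site $y$ with probability $|f_\alpha(y)|^2/Q$. Write $\Pr$ for the resulting law and put $\varrho=|f_\alpha(y)|^2$. By translation invariance,
$$N^{-1}\sum_\alpha E\,\mathcal L_c(a_\alpha)=\Pr\{\varrho\notin[N^c,N^{1-c}]\}. \tag{2.2}$$
Also, $\Pr\{|\lambda_\alpha|>K\}\le E\operatorname{tr}T^2/(NK^2)=1/(4K^2)$.

### C. Two Basic Identities

*Lemma 1:* Let $H=H_0+\sum_y\xi_y\phi_y\phi_y^*$, where $H_0$ is a fixed Hermitian matrix and the $\phi_y$ are fixed nonzero vectors. The direction $\psi_y$ of $(H-\lambda)^{-1}\phi_y$ and the number
$$\xi_y^*=\xi_y-1/\langle(H-\lambda)^{-1}\phi_y,\phi_y\rangle$$
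do not depend on $\xi_y$. Let $\xi^y$ be $\xi$ with $\xi_y$ replaced by $\xi_y^*$. In that configuration, $\psi_y$ is an eigenvector with eigenvalue $\lambda$. For measurable $F\ge0$, the eigenpairs of $H$ satisfy
$$E\sum_\alpha|\langle f_\alpha,\phi_y\rangle|^2F(\lambda_\alpha,\xi)=\int E[\gamma(\xi_y^*)F(\lambda,\xi^y)]\,d\lambda. \tag{2.3}$$

*Proof:* The first assertions follow from the matrix inversion lemma. Fix the other $\xi_x$. Apart from finitely many values, $\lambda$ is an eigenvalue exactly when $\xi_y=\xi_y^*(\lambda)$. Now change variables, using $\partial\lambda_\alpha/\partial\xi_y=|\langle f_\alpha,\phi_y\rangle|^2$. ∎

The mean eigenvalue density of $T$ is therefore $\rho_N(\lambda)=4E\gamma(\xi_0^*)$. Since $\lambda_\alpha=\sum_y\xi_y|\langle f_\alpha,\phi_y\rangle|^2$, we also have $\lambda\rho_N(\lambda)=4E[\xi_0^*\gamma(\xi_0^*)]$. Thus
$$\rho_N\le1.6,\qquad |\lambda|\rho_N(\lambda)\le4/\sqrt{2\pi e}<0.97. \tag{2.4}$$

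From now on, $w=\xi-\lambda$, $G=(T-\lambda)^{-1}$, and $S(\theta,\theta')=\sin\frac{\theta-\theta'}2$. For $a,b\in\mathbb C^2$, write $a\wedge b=a^TJb=a_1b_2-a_2b_1$.

*Lemma 2:* There is a column $v$ of two real elements of $\mathcal T_{N+1}$ such that $(wv,g)=0$ for all $g\in\mathcal T_{N-1}$, and
$$v(\theta)\wedge v(\theta')=S(\theta,\theta')\,(k_\theta,Gk_{\theta'}). \tag{2.5}$$
It is unique up to left multiplication by $SL_2(\mathbb R)$, which we call a change of *frame*.

*Proof:* Since $T-\lambda$ is invertible, the pairing $(wp,g)$ between $\mathcal T_{N+1}$ and $\mathcal T_{N-1}$ has rank $N-1$. Its null space in $\mathcal T_{N+1}$ thus has dimension two. For $g\in\mathcal T_{N-1}$, the function $S(\cdot,\theta')g$ lies in $\mathcal T_N$ and vanishes at $\theta'$. Hence $(wGk_{\theta'},S(\cdot,\theta')g)=0$. So the right side of (2.5) belongs to the null space in each variable. It is also real and antisymmetric. ∎

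## III. CONCENTRATION OF THE ENERGY

*Proposition 1:* For every $\delta>0$ there is a $c>0$ such that $\Pr\{\varrho<N^c\}\le\delta$ for all large $N$.

The idea is that the rank-two structure (2.5) prevents eigenvectors from being evenly spread at any scale.

Fix $\lambda$, an integer $M$, and an arc $I$ of $s\le\sqrt N$ consecutive sites, where $M$ divides $s$. Divide $I$ into $M$ equal subarcs. Call a nonzero vector on $I$ *flat* if the fractions $p_1,\dots,p_M$ of its energy in the subarcs satisfy $\sum_j|p_j-1/M|\le1/M$.

The matrix $B=[(\phi_x,G\phi_y)]_{x,y\in I}$ is real and symmetric. It is invertible almost surely, because it is so at $\xi\equiv\lambda+1$. By the matrix inversion lemma,
$$H:=B^{-1}=H_0+\operatorname{diag}(\xi_x)_{x\in I},$$
where $H_0$ depends only on the $\xi_x$ outside $I$.

Let $x_0$ be the first site of $I$. Let $\chi$ be the diagonal matrix with entries $\tan\frac{x-x_0}2$, scaled to range from $0$ to $1$. By (2.5), the commutator $[\chi,B]$ has rank at most two. The same then holds with $H$, or any of its resolvents, in place of $B$.

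*Lemma 3:* Given $K$, the following holds for all large $M$. No real symmetric matrix $A$ with $\operatorname{rank}[\chi,A]\le2$ and $\|A\|_F\le K$ has both of these properties:

i) It has two orthonormal flat eigenvectors $f,f'$ with eigenvalues of modulus at least $1/K$.

ii) The sites that index flat columns of $A$ carry at least $1/K$ of the energy of $f$.

*Proof:* Suppose there are such matrices with $M\to\infty$. We pass to subsequences freely. In the coordinate $\chi$, the energy distributions of flat unit vectors converge weakly to Lebesgue measure on $[0,1]$. By ii), there are normalized flat columns $u_1,u_2,u_3$ whose coordinates $\chi_1,\chi_2,\chi_3$ tend to distinct limits $y_1,y_2,y_3$.

The vectors $g_j=(\chi-\chi_j)u_j$ lie in the range of $[\chi,A]$. Their limiting energy densities $(t-y_j)^2$ are pairwise nonproportional, so no two of them become parallel. Hence $g_3=c_1g_1+c_2g_2$, where $c_1,c_2$ have finite nonzero limits.

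The signed measures $u_1u_2$ converge to a density $r$ with $|r|\le1$. In the limit,
$$(t-y_3)^2=c_1^2(t-y_1)^2+c_2^2(t-y_2)^2+2c_1c_2(t-y_1)(t-y_2)\,r(t).$$
Thus $r$ is a quadratic divided by $(t-y_1)(t-y_2)$. Being bounded, it is constant. Setting $t=y_3$ gives $|r|=1$. After a change of sign, $\|u_1-u_2\|\to0$.

Now $[\chi,A]=\kappa(g_1g_2^T-g_2g_1^T)$ with $\kappa$ bounded. Therefore
$$A'=A-\kappa(y_1-y_2)u_1u_1^T$$
has bounded Frobenius norm, and $\|[\chi,A']\|_F\to0$. Let $a,b$ be flat unit vectors. Separating the pairs of sites within distance $\eta$ in the coordinate $\chi$, we get
$$|a^TA'b|\le\eta^{-1}\|[\chi,A']\|_F+\|A'\|_F\,(2\eta+o(1))^{1/2}.$$
So $a^TA'b\to0$. The compression of $A$ to the span of $f,f'$ then has determinant tending to zero, which contradicts i). ∎

*Lemma 4:* For every $\epsilon>0$ there are $M$ and $s_0$ such that, for all $\lambda$ and $s\ge s_0$,
$$p:=\frac1s\sum_{y\in I}E\big[\gamma(\xi_y^*)\mathbf 1\{\text{column }y\text{ of }B\text{ is flat}\}\big]\le\epsilon .$$

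*Proof:* Let $(t_\alpha,g_\alpha)$ be the orthonormal eigenpairs of $sH$, and put $B_t=(sH-t)^{-1}$. Let $Z$ count the flat $g_\alpha$ with $t_\alpha\in[0,L]$. We apply Lemma 1 to $H$, conditionally on $H_0$.

Replacing $0$ by $t$ amounts to shifting $\xi$ by $t/s$ on $I$. This changes the law of $\xi$ by $O(t/\sqrt s)$ in total variation. Hence
$$EZ=L\big(p+O(L/\sqrt s)\big). \tag{3.1}$$

Let $m_y$ be the measure of the set of $t\in[0,L]$ for which column $y$ of $B_t$ is flat. It does not depend on $\xi_y$. Let $Z'$ be the sum of $\sum_yg_\alpha(y)^2\mathbf 1\{m_y\le1\}$ over the $\alpha$ counted by $Z$. By (2.3),
$$EZ'\le s^{-1}\sum_yE[m_y\mathbf 1\{m_y\le1\}]\le1 .$$

Next, $W=\sum_\alpha(1+t_\alpha^2)^{-1}$ has mean at most $2$ by (2.3). By interlacing, changing one $\xi_y$ changes $W$ by at most $2$. So, for a large $K_1=K_1(L)$,
$$E[Z\mathbf 1\{W>K_1\}]\le L\,P\{W>K_1-2\}\le1 .$$

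On $\{W\le K_1\}$, we have $\|B_t\|_F\le K$ for all $t\in[0,L]$ outside a set of measure $1/8$, where $K=K(L)\ge4L$. Suppose that on this event $Z\ge2$ and $Z>2Z'$. Then some counted $g_\alpha$ has more than half of its energy on $\{y:m_y>1\}$.

Let $e(t)\le1$ be the energy of this $g_\alpha$ on the sites indexing flat columns of $B_t$. Since $\int_0^Le(t)\,dt>1/2$, we have $e(t)\ge1/(4L)$ on a set of measure at least $1/4$. For some $t$, therefore, $B_t$ contradicts Lemma 3 if $M$ is large.

Thus $Z\le1+2Z'$ on $\{W\le K_1\}$, and $EZ\le4$. Take $L=8/\epsilon$ in (3.1). ∎

*Proof of Proposition 1:* Take $K$ large, then $\epsilon$ small, and $M$ from Lemma 4. Put $k=\lfloor\log_M\sqrt N\rfloor$. Partition the sites into arcs of length $M^k$, discarding a remainder of probability $o(1)$. Subdivide each arc $k$ times into $M$ parts.

Fix a level with arc length at least $s_0$. By Lemmas 1 and 4, the probability that $|\lambda_\alpha|\le K$ and $f_\alpha$ is flat on the arc containing $y$ is at most $8K\epsilon$. Hence, except with probability $1/(4K^2)+16K\epsilon+o(1)$, the number $k'$ of nonflat levels is at least $k/2$.

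Let $p^{(j)}$ be the fraction of the energy of the level-$j$ arc that lies in the subarc containing $y$. Given $f_\alpha$ and the arc, the mean of $(Mp^{(j)})^{-1/2}$ is
$$\sum_l\sqrt{p_l/M}\le1-\tfrac18\Big(\sum_l|p_l-1/M|\Big)^2 .$$
With $b=1/(8M^2)$, it follows that $e^{bk'}\prod_j(Mp^{(j)})^{-1/2}$ has mean at most one. So $\prod_jMp^{(j)}\ge e^{bk/2}$ on $\{k'\ge k/2\}$, except with probability $e^{-bk/4}$.

The top arc containing $y$ has energy at least $e^{-bk/4}M^k/Q$, again except with probability $e^{-bk/4}$. Together these give $\varrho\ge e^{bk/4}$, which is at least a fixed positive power of $N$. ∎

## IV. SPREADING OF THE ENERGY

*Proposition 2:* For every $\delta>0$ there is a $c>0$ such that $\Pr\{\varrho>N^{1-c}\}\le\delta$ for all large $N$.

We show that $v$ grows polynomially as $\theta$ approaches the real axis. If it did not, a scaling limit would be constant, and a large block of $G$ would be almost definite. A count of negative eigenvalues excludes this.

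By the symmetry $\xi\to-\xi$, it suffices to treat eigenvalues in $[0,K]$. In this section, $\lambda$ is uniform on $[0,K]$ and independent of $\xi$, and $P$ and $E$ include this average. A family of random variables $X$ is *tame* if $\log^+|X|$ is bounded in $L^2$. Sums and products of tame variables are tame.

### A. A Matrix of Solutions

For $g\in\mathcal T_N$ with $g(\theta)\ne0$, define
$$\tilde v(\theta)=\Big(wv,\ \frac{g}{g(\theta)S(\theta,\cdot)}\Big).$$
Two choices of $g$ change the second argument by an element of $\mathcal T_{N-1}$, so $\tilde v$ does not depend on $g$. It is meromorphic and real on the real axis. Its only poles are at the sites, and near a site $x$,
$$\tilde v(\theta)=\frac{2w_x}{Q(\theta-x)}\,v(\theta)+\text{analytic}. \tag{4.1}$$

For $\operatorname{Im}\theta>0$, put $r_\theta(x)=e^{-iN(x-\theta)/2}/S(\theta,x)$ and $r_{\bar\theta}=\bar r_\theta$. If $\operatorname{Im}\theta'>0$, then
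$$v(\theta)\wedge\tilde v(\theta')=S(\theta,\theta')\,(k_\theta,G\Pi wr_{\theta'})+e^{-iN(\theta-\theta')/2}, \tag{4.2}$$
$$\tilde v(\theta)\wedge\tilde v(\theta')=S(\theta,\theta')\,(wr_\theta,\ G\Pi wr_{\theta'}-r_{\theta'}). \tag{4.3}$$

To obtain (4.2), insert (2.5) in the definition of $\tilde v(\theta')$. The function
$$\frac{S(\theta,\cdot)\,g}{g(\theta')S(\theta',\cdot)}-S(\theta,\theta')\,r_{\theta'}$$
lies in $\mathcal T_N$. Its pairing with $wGk_\theta$ is therefore its value at $\theta$, which is $e^{-iN(\theta-\theta')/2}$.

For (4.3), write (4.2) as $v(x)\wedge\tilde v(\theta')=S(x,\theta')(G\Pi wr_{\theta'}-r_{\theta'})(x)$. The last factor is annihilated by $\Pi w$. Now use the same decomposition with $\theta$ and $\theta'$ exchanged.

In the upper half-plane, define
$$Y=[Y_1,Y_2]=[e^{iN\theta/2}v,\ e^{-iN\theta/2}\tilde v],\qquad \Omega=iY^*JY .$$
By (4.2), $\det Y=1$. The matrix $\Omega$ is Hermitian, has determinant $-1$, and does not depend on the frame. With $\Gamma(\theta)=\langle Gk_\theta,k_\theta\rangle/\|k_\theta\|^2$, (2.5) gives
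$$\Omega_{11}(\theta)=\tfrac12(1-e^{-2N\operatorname{Im}\theta})\,\Gamma(\theta). \tag{4.4}$$

The column $Y_1$ is a polynomial in $e^{i\theta}$, so it is defined at $i\infty$, where $\Gamma=\langle G\varepsilon_0,\varepsilon_0\rangle$. The *frame at* $\theta$ is the one in which $Y_1(\theta)=\sqrt{|\Omega_{11}(\theta)|/2}\,[1,\pm i]^T$. In the frame at $i\infty$, (2.5) gives
$$\|v(\theta)\|^2=|\langle Gk_\theta,\varepsilon_0\rangle|^2/|\Gamma(i\infty)|\qquad(\theta\text{ real}). \tag{4.5}$$

*Lemma 5:* The following are tame, uniformly in $N$, in $h\in[1/N,1]$, and in $\theta,\theta'$ in a bounded part of the upper half-plane:

i) $\langle Ge,e\rangle^{\pm1}$, for any nonrandom unit vector $e$;

ii) $\operatorname{Im}\theta\,\operatorname{Im}\theta'\,\|Y(h\theta)^{-1}Y(h\theta')\|$;

iii) $\Omega_{11}(ih)^{\pm1}$, $\Omega_{12}(ih)$, and $\Omega_{22}(ih)^{-1}$;

iv) $\|Y(ih)\|/\|Y_1(ih)\|$ and $\|v(0)\|/\|Y_1(i/N)\|$ in any frame, and $\|Y(i)\|$ in the frame at $i\infty$.

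*Proof:* Boole's identity [23] states that, for Hermitian $A$, the set of $\lambda$ with $|\langle(A-\lambda)^{-1}a,a\rangle|>t$ has measure $2\|a\|^2/t$. By polarization,
$$\int_0^K|\langle(A-\lambda)^{-1}a,b\rangle|^{1/2}d\lambda\le C_K(\|a\|\|b\|)^{1/2}. \tag{4.6}$$
This covers $\langle Ge,e\rangle$. Its reciprocal equals $\langle Te,e\rangle-\lambda-\langle(A-\lambda)^{-1}a,a\rangle$, where $A$ is a compression of $T$ and $E\|a\|^2\le1$. This proves i).

For bounded $y=\operatorname{Im}\theta$,
$$\|e^{iN\theta/2}k_\theta\|^2\le\min(N,1/y),\qquad \|e^{-iN\theta/2}r_\theta\|^2\le C\big(1/y+1/(Ny^2)\big).$$
Apply (4.6) to (2.5), (4.2), and (4.3), expanding $w=\xi-\lambda$ and using $E\|\xi r\|^2=\|r\|^2$. Since $Y^{-1}=-JY^TJ$, this gives ii). It also covers $\Omega_{12}$, while (4.4) covers $\Omega_{11}^{\pm1}$.

Let $r=e^{Nh/2}r_{ih}$, and write $r-\Pi r=\kappa e$ with $\|e\|=1$ and $\kappa\geq0$. Let $T^+$ be the compression of $\xi$ to $\mathcal T_N+\mathbb Cr$. By (4.3) and the Schur complement formula,
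$$\Omega_{22}(ih)^{-1}=-\langle(T^+-\lambda)^{-1}e,e\rangle/(\kappa^2\sinh h).$$
Expand $1/S(ih,x)$ in a geometric series. The first $3N$ terms of $r$ are orthogonal to $\mathcal T_N$, and the remainder has norm $e^{-3Nh}\|r\|$. Hence $\kappa^2\ge\|r\|^2/2\ge C^{-1}/h$, which completes iii).

For iv), expand the vector in question in the basis $Y_1,\bar Y_1$. The coefficients are wedge products, bounded as above, divided by $\pm i\Omega_{11}$. ∎

### B. The Scaling Limit

Let $\beta$ be uniform on $[0,1]$ and independent of $(\xi,\lambda)$, and put $h=N^{\beta-1}$. Let $U(\theta)$ be the logarithm of the norm of the first row of $Y(\theta)$, in the frame at $i\infty$. Let $Y^N(\theta)$ be $Y(h\theta)$ in the frame at $ih$. Then
$$U(h\theta)=\log\|\ell^NY^N(\theta)\|+\text{const}$$
for a real unit row $\ell^N$.

By Lemma 5, the integral of $\log^+\|Y^N\|$ over any bounded part of the upper half-plane has bounded mean. The integrand is subharmonic, so $Y^N$ is tight for locally uniform convergence.

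Consider any subsequential limit in law. In Sections IV-B to IV-D, the symbols $Y,\Omega,\ell$ refer to this limit, and $u=\log\|\ell Y\|$. We adjoin other tight variables to the limit as needed, passing to further subsequences.

The joint law of $\Omega(\theta)$, $Y(\theta)^{-1}Y(\theta')$, and $u(\theta)-u(\theta')$ is invariant under dilations and real translations. A dilation changes $\beta$ by $O(1/\log N)$. A cyclic shift of $\xi$ by eight sites translates $Y$ exactly, and its rescaled size $4\pi/(Nh)$ tends to zero.

A shift by one site has a different effect. It replaces the limit $\Omega$ by
$$D^*\Omega D,\qquad D=\operatorname{diag}(e^{-i\pi/4},e^{i\pi/4}). \tag{4.7}$$

*Lemma 6:* There is a random $d\ge0$ such that, for every real $x$,
$$u(x+i2^{-k})/k\to d$$
almost surely and in $L^1$. On $\{d=0\}$, we have $\|Y(x+i2^{-k})\|=e^{o(k)}$, and the set of directions
$$\mathcal N=\{a\in\mathbb{CP}^1:\ a^*\Omega(\theta)a=0\text{ for all }\theta\}$$
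is nonempty.

*Proof:* The limit $d(x)$ exists by Birkhoff's ergodic theorem. It is a measurable stationary process, and hence continuous in probability. The law of $(d(0),d(x))$ is unchanged when $x$ is halved. So $d(x)=d(0)=:d$ almost surely.

The function $\mu(\theta)=E[\mathbf 1\{d\le0\}(u(\theta)-u(i))]$ is subharmonic. The difference $\mu(\theta+b)-\mu(\theta)$ is independent of $\theta$, additive in $b$, and unchanged when $b$ is doubled. It therefore vanishes, and $\mu$ is a convex function of $\operatorname{Im}\theta$.

Also, $\mu(i2^{-k})=kE[d\,\mathbf 1\{d\le0\}]$ for all integers $k$. Convexity forces this expectation to be nonnegative. Hence $d\ge0$ and $\mu\equiv0$, so $u$ is harmonic on $\{d=0\}$.

Write $\ell Y=[f,g]$. The Laplacian of $u$ is $2|fg'-f'g|^2/(|f|^2+|g|^2)^2$. On $\{d=0\}$, therefore, $\ell Ya\equiv0$ for some constant $a\ne0$. Then $Ya$ is a multiple of a real vector, so $a\in\mathcal N$.

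Finally, we use Oseledets' theorem [24]. For a stationary product of $SL_2(\mathbb C)$ matrices with integrable log-norms, the norm has an exponential growth rate $\Lambda$, and every nonzero row vector has growth rate $\pm\Lambda$. For the factors $Y(x+i2^{-k})^{-1}Y(x+i2^{-k-1})$, the condition $d=0$ thus gives $\Lambda=0$. ∎

### C. Rigidity When the Exponent Vanishes

*Lemma 7:* On $\{d=0\}$, the matrix $\Omega$ is constant and $\Omega_{11}\ne0$. Let $\xi^\flat$ be an independent copy of $\xi$, used with the same $(\lambda,\beta)$. In the joint limit, the events $\{d=0\}$ and $\{d^\flat=0\}$ coincide almost surely, and $\Omega=\Omega^\flat$ on them.

*Proof:* First let $\xi,\xi'$ each be i.i.d. standard Gaussian, and suppose they agree on the sites in $(-2,0)$. The case of $(0,2)$ is symmetric.

By (4.1), the poles at the common sites cancel in $g^N=Y'^N(Y^N)^{-1}$. So $g^N$ extends analytically to the disc $|\theta+1|<1$, and is real on the real axis. By Lemma 5 and reflection, the integral of $\log^+\|g^N\|$ over the disc has bounded mean. In the limit,
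$$Y'=gY,$$
where $g$ is analytic in the disc, is real on the axis, and has determinant one. By Lemma 6 at $x=-1$, we have $d=0$ if and only if $d'=0$.

Moreover, $g^*Jg-J=O(\operatorname{Im}\theta)$ near $-1$. Let $B_{k,R}$ be the hyperbolic ball of radius $R$ about $-1+i2^{-k}$. By Lemma 6 and stationarity, on $\{d=0\}$,
$$\sup_{B_{k,R}}\|\Omega'-\Omega\|\to0\quad\text{in probability as }k\to\infty. \tag{4.8}$$

Given $\epsilon>0$, compactness provides $R,\eta>0$ with the following property. On $\{d=0\}$, outside an event of probability $\epsilon$, every unit $a$ with $|a^*\Omega a|\le\eta$ on $B_{k,R}$ is within $\epsilon$ of $\mathcal N$. By invariance, $R$ and $\eta$ do not depend on $k$. Hence (4.8) gives $\mathcal N'\subset\mathcal N$, and by symmetry $\mathcal N'=\mathcal N$.

Now let $\xi^+_x=\xi_{x+2\pi/Q}$. Form a sequence equal to $\xi$ on $(-2,0)$, equal to $\xi^+$ on $(0,2)$, and freshly sampled elsewhere. It uses no variable twice, so it is i.i.d. Applying the preceding result twice and using (4.7), we find that $\mathcal N$ is invariant under $D$.

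By Lemma 5, $\Omega_{11}(i)$ and $\Omega_{22}(i)$ are nonzero almost surely. So $\mathcal N$ contains $[1,\zeta]^T$ for some $\zeta\ne0$, and hence all four directions $[1,i^j\zeta]^T$. This forces $\Omega_{12}=0$ and $\Omega_{11}=-|\zeta|^2\Omega_{22}$. Since $\det\Omega=-1$ and $\Omega$ is continuous, it is constant.

The last assertion follows from (4.8), using a hybrid of $\xi$ and $\xi^\flat$ in the same way. ∎

### D. Counting Signs

*Lemma 8:* $P\{d=0,\ \beta<1/20\}=0$.

*Proof:* At finite $N$, let $m=\lfloor1/h\rfloor$. Let $C$ be the compression of $G$ to the span of $\varepsilon_0,\dots,\varepsilon_{m-1}$, written in the basis
$$e_j=m^{-1/2}\sum_{k<m}e^{2\pi ijk/m}\varepsilon_k .$$
Its leading $b\times b$ blocks $C_b$ are tight by (4.6), and we adjoin them to the limit. We first show that
$$C_b=2\Omega_{11}I\quad\text{on }\{d=0\}. \tag{4.9}$$

The function $iY(\theta)^*JY(\theta')$ is analytic in $(\bar\theta,\theta')$ and constant for $\theta=\theta'$. It is therefore constant. Put $z_\theta=\sqrt h\,e^{iNh\theta/2}k_{h\theta}$. By (2.5), the limit of $\langle Gz_{\theta'},z_\theta\rangle$ is $2\Omega_{11}$ times the limit of $\langle z_{\theta'},z_\theta\rangle$.

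The inner products among the $z_\theta$ and $e_j$ converge to those among $e^{i\theta t}$ and $e^{2\pi ijt}\mathbf 1_{[0,1]}$ in $L^2(0,\infty)$. The functions $e^{i\theta t}$, $\operatorname{Im}\theta>0$, span a dense subspace. So each $e_j$ is approximated in norm by a fixed combination of the $z_\theta$, and (4.6) controls the error. This proves (4.9).

Split $C$ into diagonal blocks of size $b$, with one shorter block at the end, and an off-block part $C^{\rm off}$. Given $(\lambda,\beta)$, all full blocks have the same law, by translation invariance of $T$.

Fix $\eta\in(0,1)$. The number of negative eigenvalues of $C$ is at most the sum of two counts: the eigenvalues $\le\eta$ of the diagonal blocks, and the singular values $\ge\eta$ of $C^{\rm off}$.

Let $F\in[0,1]$ be a continuous function of $(Y^\flat,\ell^\flat,\beta)$, with compact support in $0<\beta<1/20$. At finite $N$, it is independent of $C$ given $(\lambda,\beta)$. Lemmas A.1 and A.2 therefore give, in the limit,
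$$c_K\,EF\le E[F\,\mathbf 1\{\lambda_{\min}(C_b)\le\eta\}]+O\Big(\frac{\log^2b}{b\eta}\Big).$$

This inequality extends to measurable $F\in[0,1]$ that vanish for $\beta\ge1/20$. Take the indicator of $\{d^\flat=0,\ \Omega^\flat_{11}>0,\ \beta<1/20\}$. By Lemma 7 and (4.9), $C_b=2\Omega_{11}^\flat I$ on this event. Letting $b\to\infty$ and then $\eta\to0$, we get $EF=0$.

The case $\Omega^\flat_{11}<0$ follows by counting positive eigenvalues. ∎

### E. Proof of Proposition 2

We return to finite $N$ and the frame at $i\infty$. We claim that for every $\epsilon>0$ there is a $c>0$ such that
$$P\{\|v(0)\|\le N^{2c}\}\le\epsilon\quad\text{for all large }N. \tag{4.10}$$

By (4.5), the law of $\|v(\theta)\|$ is the same for all real $\theta$. Subharmonicity of $\log\|Y_1\|$ then gives $E\log\|v(0)\|\ge E\log\|Y_1(i/N)\|$. Together with Lemma 5 iv), this shows that $\log\|v(0)\|-\log\|Y_1(i/N)\|$ is bounded in $L^1$. Also, $U(i)\ge-\log\|Y(i)\|$, because $\det Y=1$.

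If (4.10) fails, there are therefore a subsequence and numbers $c_N\to0$ such that the events
$$\mathcal A_N=\{U(i/N)-U(i)\le c_N\log N\}$$
have probability at least $\epsilon/2$. For fixed $k$, telescoping and Lemma 5 ii) give
$$\int_{1/N}^1\big(U(i2^{-k}h)-U(ih)\big)\frac{dh}h=k\log2\,\big(U(i/N)-U(i)\big)+O_k(1),$$
with the error bounded in $L^1$.

Multiply by $\mathbf 1_{\mathcal A_N}/\log N$, take expectations, and adjoin $\mathbf 1_{\mathcal A_N}$ to the scaling limit. Tameness gives uniform integrability, so $E[\mathbf 1_{\mathcal A}(u(i2^{-k})-u(i))]\le0$ for every $k$.

By Lemma 6, $d=0$ on $\mathcal A$. But $\mathcal A$ has positive probability and is independent of $\beta$. This contradicts Lemma 8 and proves (4.10).

Let $\psi=Gk_0/\|Gk_0\|$ and $X=N|\langle\psi,\varepsilon_0\rangle|^2$. Since $(Gk_0)(0)=N\Gamma(0)$, (4.5) reads
$$\|v(0)\|^2=\frac{\Gamma(0)^2}{|\Gamma(i\infty)|}\cdot\frac{NX}{|\psi(0)|^2}.$$
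The first factor is tame. By (4.10),
$$P\{|\psi(0)|^2>N^{1-c},\ X\le N^c\}\le\epsilon+o(1).$$
Lemma 1 and cyclic symmetry now give
$$\Pr\{\lambda_\alpha\in[0,K],\ \varrho>N^{1-c},\ N|\langle f_\alpha,\varepsilon_0\rangle|^2\le N^c\}\le1.6K\epsilon+o(1).$$
Under $\Pr$, the mean of $N|\langle f_\alpha,\varepsilon_0\rangle|^2$ is one. The last condition can thus be removed at a cost of $N^{-c}$. Take $K$ large and then $\epsilon$ small. ∎

By (2.2), Propositions 1 and 2 prove Theorem 2 for $P=0$.

## V. EXTENSION TO THE CASE OF SINUSOIDS

Let $T'$ be the compression of $T$ to $\mathcal V$, extended by zero. The difference $T'-T$ has rank at most $2P$ and norm at most $2\max|\xi_x|$. So its trace norm satisfies $E\|T'-T\|_1=O(\sqrt{\log N})$.

Take $(\delta,c)$ from the case $P=0$. Divide the real line into intervals $I$ of length $\eta=N^{-1+c/4}$, with a uniformly random offset. Let $\Pi_I,\Pi_I'$ be the spectral projections of $T,T'$. Let $O_{\alpha\beta}$ be the inner products of their eigenvectors, and $\Delta_{\alpha\beta}$ the differences of their eigenvalues. Then
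$$\sum|O_{\alpha\beta}|^2|e^{it\Delta_{\alpha\beta}}-1|^2=\|e^{itT'}-e^{itT}\|_F^2\le2|t|\,\|T'-T\|_1 .$$
Averaging over $t\in[0,1/\eta]$ gives $E\sum|O_{\alpha\beta}|^2\min(1,\Delta_{\alpha\beta}^2/\eta^2)=o(N)$. By the Cauchy–Schwarz inequality,
$$E\sum_I\|\Pi_I-\Pi_I'\|_F^2=2E\sum|O_{\alpha\beta}|^2\min(1,|\Delta_{\alpha\beta}|/\eta)=o(N). \tag{5.1}$$

Call $I$ crowded if it contains more than $N^{c/2}$ eigenvalues of $T$. By (2.4), an interval of length $2\eta$ contains $O(N^{c/4})$ eigenvalues on average. Changing one $\xi_y$ changes this count by at most one. Lemma 1 and Markov's inequality thus show that crowded intervals contain $o(N)$ eigenvalues of $T$ on average. By (5.1), the same holds for $T'$.

Split each eigenvector of $T$ into its part on the bins with $\pi_j\in[N^{-1+c},N^{-c}]$ and a remainder. Let $a'$ be an eigenvector of $T'$ belonging to an uncrowded interval $I$. Expand $\Pi_Ia'$ in the eigenvectors of $T$, and let $g$ be the combination of their first parts.

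The vector $g$ occupies at most $N^{1-c/2}$ bins, each with energy at most $N^{-c/2}$. By Bessel's inequality and (5.1),
$$E\sum_{a'}\|a'-g\|^2\le2\delta N+o(N).$$
For large $N$, the bins where $a'$ has energy above $N^{-c/4}$ carry at most $4\|a'-g\|^2$. Those where it has energy below $N^{-1+c/4}$ carry at most $\|a'-g\|^2+N^{-c/4}$.

The mean of $\mathcal L_{c/4}(a')$ is therefore at most $10\delta+o(1)$. Since $\delta$ is arbitrary, Theorem 2 follows. ∎

## VI. CONCLUSIONS

For sinusoids in circular complex white noise and long records, a typical noise eigenvector of a large delay line has been shown to place nearly all of its energy on a polynomially small fraction of the band, which nevertheless contains polynomially many bins. Its response is thus far below its average over most of the band, including frequencies at which no sinusoid is present. Neither the independent-snapshot model nor the circulant model predicts this.

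The results are averages over the noise eigenvectors and do not describe the minimum eigenvector alone. They do not cover real-valued data or record lengths comparable to $N$. The constant $c$ comes from compactness arguments, and the exact fractal exponents remain to be found.

## APPENDIX

We use the matrix $C$ of Section IV-D, of size $m=\lfloor N^{1-\beta}\rfloor$.

*Lemma A.1:* There is a $c_K>0$ such that, for large $N$, the expected numbers of negative and of positive eigenvalues of $C$, given $(\lambda,\beta)$, are both at least $c_Km$. This holds uniformly for $\lambda\in[0,K]$ and $\beta$ in a compact subset of $(0,1/20)$.

*Proof:* Let $F_N$ be the distribution function of $\rho_N$. We first show that
$$\sup|F_N-F_r|=O(N^{-1/10})\qquad(N/2\le r\le N). \tag{A.1}$$

On the sites, $\Pi$ has entries $\sin(\pi j/4)/(Q\sin(\pi j/Q))$, where $j$ is the difference of the indices. Let $\Pi_0$ be block diagonal, with blocks of size $\lfloor\sqrt N\rfloor$ and entries $\sin(\pi j/4)/(\pi j)$, and zero on the leftover sites. Both matrices are contractions, and $\|\Pi-\Pi_0\|_F^2=O(\sqrt N\log N)$. Hence
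$$E\|\Pi\xi\Pi-\Pi_0\xi\Pi_0\|_F^2=O(\sqrt N\log N).$$

By the Hoffman–Wielandt inequality, $\frac34\delta_0+\frac14\rho_N$ is within Wasserstein distance $O(N^{-1/5})$ of the mean eigenvalue distribution of one block. The same block serves for $r$. So $\int|F_N-F_r|=O(N^{-1/5})$, and the density bound in (2.4) gives (A.1).

Now put $r=N-m$. The inertia of a Hermitian matrix is the sum of the inertias of an invertible principal block and of its Schur complement [25]. The trailing $r\times r$ block of $T$ is $\sqrt{r/N}$ times the model of size $r$. The corresponding Schur complement in $T-\lambda$ is unitarily equivalent to $C^{-1}$. The expected fraction of negative eigenvalues of $C$ is therefore
$$\frac{NF_N(\lambda)-rF_r(\lambda\sqrt{N/r})}m=F_N(\lambda)-\frac rm\int_\lambda^{\lambda\sqrt{N/r}}\rho_r+O\Big(\frac{N^{9/10}}m\Big).$$

The last term tends to zero. By (2.4), the subtracted term lies between $0$ and $0.485\,(r/m)\log(N/r)\le0.485$. By symmetry, $F_N(\lambda)\ge1/2$.

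Finally, $\xi_0^*=\xi_0-4/\Gamma(0)$ is tight for $\lambda$ uniform on $[K,K+1]$, by Lemma 5 i). Hence
$$1-F_N(K)\ge4\int_K^{K+1}E\gamma(\xi_0^*)\,d\lambda$$
is bounded below. The expected fraction is thus bounded away from both $0$ and $1$. ∎

*Lemma A.2:* Let $b\ge2$ and $0<\eta<1$. The mean number of singular values $\ge\eta$ of $C^{\rm off}$, averaged over $\xi$ and $\lambda\in[0,K]$, is $O(m\log^2b/(b\eta))$.

*Proof:* Define $\tau(A)=\min_{A'}(\operatorname{rank}A'+\|A-A'\|_1)$. It is subadditive, and the number in question is at most $\tau(C^{\rm off})/\eta$.

The commutator of a Toeplitz matrix with the cyclic shift has rank at most two. The same holds for $G$. Compression adds at most two, so the matrix $[(\omega_j-\omega_k)C_{jk}]$ has rank at most four, where $\omega_j=e^{-2\pi ij/m}$.

Consider a submatrix with at most $L$ rows and $L$ columns. Suppose that, for some $\omega$, its row and column indices satisfy $|\omega_j-\omega|\le\frac12|\omega_k-\omega|$. Truncating the geometric series for $1/(\omega_j-\omega_k)$ after $r$ terms gives
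$$\tau\le4r+2^{-r}\sum|C_{jk}|.$$
Take $r=\lceil\log_2(2+\sum|C_{jk}|)\rceil$. By (4.6), $E\tau=O(\log L)$.

An arc of at most $L$ indices splits into $O(\log L)$ subarcs, each having this separation from the rest of the circle. So the submatrix joining two disjoint arcs of length at most $L$ has $E\tau=O(\log^2L)$. Merging the diagonal blocks in pairs repeatedly, we obtain
$$E\tau(C^{\rm off})=O\Big(\sum_{L=b,2b,4b,\dots}\frac mL\log^2L\Big)=O\Big(\frac{m\log^2b}b\Big).\qquad∎$$
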